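# On the Non-Integer Penalty: Recovering Linear Combinations over the Gaussian Multiple Access Channel with a Shared Encoder or Two Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the decoding of a linear combination of messages over a Gaussian multiple access channel (MAC) with non-integer gains. With one receiver and separate encoders, the gains can be absorbed by rescaling the codebooks. We treat two basic cases where they cannot: $K$ users that share an encoder, and two users with separate encoders that are heard by two relays. The codes are arbitrary, and the decoded combination may have any nonzero coefficients in any field.

For a shared encoder and algebraic gain ratios, we show that the capacity is $\frac12\log(1+P\|\mathbf h\|^2)-\Delta(\mathbf h)+o(1)$ as the power $P$ grows. Here $\Delta(\mathbf h)$ is the Arakelov height of the gain vector, so it depends on the Galois conjugates of the gains. If some ratio is transcendental, the gap to the cut-set bound is unbounded. For two users and almost every gain, its exact order is $\sqrt{\log P}$. Finally, we prove the same dichotomy and the same order for two relays, and we find the constant term when that channel is symmetric with an algebraic gain.

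## I. Introduction

Lattice codes reach the capacity of the Gaussian point-to-point channel [1]. In networks they also let a receiver decode a linear combination of codewords without decoding the codewords themselves [2], [3]. Consider the Gaussian MAC
$$Y=h_1X_1+\dots+h_KX_K+Z,\tag{1}$$
with $K\ge2$ nonzero gains, power $P$ per user and unit noise variance. Its sum capacity is $C_{\rm sum}=\frac12\log(1+P\|\mathbf h\|^2)$. In the compute-and-forward scheme [2], the users share one lattice and the receiver decodes a combination with integer coefficient vector $\mathbf a$, at the rate
$$C_{\rm sum}-\tfrac12\log\Big(\|\mathbf a\|^2+P\big(\|\mathbf h\|^2\|\mathbf a\|^2-(\mathbf h\cdot\mathbf a)^2\big)\Big).\tag{2}$$
The loss is large unless $\mathbf h$ is nearly parallel to a short integer vector. This is known as the non-integer penalty.

In their work on the Ice-Wine problem, Ghasemi-Goojani and Behroozi [4] recover a non-integer combination $V_1+\alpha V_2$ of two codewords by drawing $V_2$ from a lattice scaled by $1/\alpha$. A second pair of codebooks gives $V_2+\alpha V_1$. Zhu and Gastpar [5] use the same rescaling to remove the penalty at a single receiver. The device needs a different codebook for each user and a different pair of codebooks for each combination. This leaves two questions. What does a non-integer coefficient cost if the users share an encoder? And what does it cost if one pair of codebooks must deliver both combinations of [4], each to its own relay?

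Niesen and Whiting [6] showed that, for two users and almost all gains, (2) gives at most half a degree of freedom per user. They restored the full degrees of freedom by signal alignment, with a gap of order $(\log P)^{4/5}$ for two relays, and asked for tighter second-order terms. Lattices over rings of algebraic integers are used for compute-and-forward in [7], [8]. We know of no published outer bound for these problems that depends on the arithmetic of the gains.

In this paper, we answer both questions at high SNR, up to $o(1)$ for algebraic coefficients and in order of magnitude for almost all others. For a shared encoder and algebraic ratios $h_i/h_1$, the capacity is
$$C(\mathbf h,P)=C_{\rm sum}-\Delta(\mathbf h)+o(1),\tag{3}$$
where $\Delta$ is the height defined in Section II. If $\mathbf h=(1,\alpha)$ and $\alpha$ has minimal polynomial $a\prod_j(t-\alpha_j)$ over $\mathbb Z$, then
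$$\Delta(1,\alpha)=\log|a|+\tfrac12\sum_j\log(1+|\alpha_j|^2).\tag{4}$$
For rational ratios, (3) says that (2) is asymptotically optimal. For almost every $\alpha$, the gap $C_{\rm sum}-C$ has exact order $\sqrt{\log P}$. Theorem 3 gives the corresponding results for two relays and separate encoders. Our outer bounds concern linear equations with nonzero coefficients in a field. They do not cover the more general functions allowed in [6].

The closest earlier results are in additive combinatorics. Krachun and Petrov [9] conjectured the least asymptotic value of $|A+\lambda A|/|A|$ for algebraic $\lambda$, and Conlon and Lim [10] proved it. Conlon and Lim also showed [11] that a construction of Konyagin and Łaba [12] gives the right order of $\log(|A+\lambda A|/|A|)$ for transcendental $\lambda$. Sharp entropy bounds for ordinary sums appear in [13], [14]. A converse needs an entropy increase proportional to the blocklength at a fixed rate, which these results do not provide.

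Our proof starts from the fibring and minimization method of Gowers, Green, Manners and Tao [15]. Raghavan [16] used that method to show that iterated sums of a minimizer grow slowly, and a similar choice of minimizer appears in [17]. We add a tensor power argument and the data processing step from Zamir's proof of the Fisher information inequality [18].

The paper proceeds as follows. Section II gives the definitions and two arithmetic lemmas. Section III presents the scheme, and Section IV the outer bound. Section V treats two relays, and Section VI concludes.

## II. Codes, Lattices and Heights

Logarithms are natural, and implied constants depend only on the gains. We write $H$ for Shannon entropy, for differential entropy, and for the mixed entropy $H(M,S)=H(M)+H(S|M)$ of a discrete $M$ and a continuous $S$.

**Definition 1.** A *code with a shared encoder* consists of:

- a field $\mathbb F$ and nonzero coefficients $b_1,\dots,b_K\in\mathbb F$;
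- a finite subset $\mathcal M$ of an $\mathbb F$-vector space $V$;
- an encoder $x:\mathcal M\to\mathbb R^n$ and a decoder.

The messages $M_i$ are independent and uniform on $\mathcal M$, and $\mathbb E\|x(M_i)\|^2\le nP$. User $i$ sends $x(M_i)$, and the decoder estimates $\sum_i b_iM_i$. The capacity $C(\mathbf h,P)$ is the supremum of the rates $\frac1n\log|\mathcal M|$ achievable with vanishing error probability. The field and the coefficients may depend on $\mathbf h$, $P$ and $n$.

A finite field with $\mathcal M=V$ gives the equations of [2]. The choice $\mathbb F=\mathbb R$, $x(m)=m$ gives real linear combinations of codewords. The cut-set bound is $C\le\frac12\log(1+P\min_ih_i^2)$.

**Definition 2.** Let $h_1=1$, and let all $h_i$ be algebraic. For $q\in\{1,2\}$, put $E_q=\mathbb Q(h_2^q,\dots,h_K^q)$. Let $\mathcal O_q$ be its ring of integers, and let $\mathfrak a_q=\sum_ih_i^q\mathcal O_q$. For each embedding $\sigma:E_q\to\mathbb C$, put $w_\sigma=\big(\sum_i|\sigma(h_i^q)|^{2/q}\big)^{q/2}$. Define
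$$\Delta_q=\frac1q\Big(\sum_\sigma\log w_\sigma-\log \mathrm N\mathfrak a_q\Big),\tag{5}$$
where $\mathrm N$ is the ideal norm. The *height* of $\mathbf h$ is $\Delta(\mathbf h)=\Delta_1$. For general $h_1$, we first divide $\mathbf h$ by $h_1$.

By the product formula, $\Delta$ does not depend on the order of the users. For coprime integer gains it equals $\log\|\mathbf h\|$, and (4) follows from Gauss's lemma. Since $w_\sigma\ge1$, $w_{\rm id}=\|\mathbf h\|^q$ and $1\in\mathfrak a_q$, we have $\Delta_q\ge\log\|\mathbf h\|>0$ when $h_1=1$.

Each embedding of $E_2$ has $[E_1:E_2]$ extensions to $E_1$, and $\mathfrak a_2\mathcal O_1=\mathfrak a_1^2$. Hence $\Delta_2=\Delta/[E_1:E_2]$.

We view a fractional ideal as a lattice in $E_q\otimes\mathbb R$, which is a product of copies of $\mathbb R$ and $\mathbb C$. Its covolume is a constant times its norm.

**Definition 3.** Write $f\in\mathbb Z[t_2,\dots,t_K]$ of degree at most $k$ as $\sum f_{\mathbf m}t^{\mathbf m}$, where $t_1=1$ and $|\mathbf m|=m_1+\dots+m_K=k$. Its *Bombieri norm* is given by
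$$\|f\|_k^2=\sum_{\mathbf m} f_{\mathbf m}^2\Big/\binom k{\mathbf m}.$$

Multinomial coefficients are nondecreasing in each index, so
$$\|\omega f\|_{k'}\le\|f\|_k\quad\text{for every monomial }\omega\text{ of degree at most }k'-k.\tag{6}$$

**Lemma 1.** *In the setting of Definition 2, let $k$ be large. There are an integer polynomial $f$ and a monomial $\omega$, both in $t_2^q,\dots,t_K^q$ and of degree at most $k$, and an integer $r\ge1$, such that*
$$\|f\|_k\le k^{O(1)},\qquad\log|f(\mathbf h)|=k(\log\|\mathbf h\|-\Delta_q)+O(1),$$
*and both $g=r\omega$ and $g=(r+1)\omega$ satisfy*
$$\|g\|_k\le2,\qquad\log|g(\mathbf h)|=k\log\|\mathbf h\|+O(\log k).$$

*Proof.* Put $y_i=h_i^q$. Fix monomials $\omega_1,\dots,\omega_d$ in $y$, of degree at most $j_0$, that form a $\mathbb Q$-basis of $E_q$. Let $j=\lfloor k/q\rfloor-j_0$. By the multinomial theorem, each $\sigma$ has an index $\mathbf m=\mathbf m(\sigma)$ with $|\mathbf m|=j$ and
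$$(j+1)^{-K}w_\sigma^j\le\binom j{\mathbf m}^{q/2}|\sigma y^{\mathbf m}|\le w_\sigma^j.\tag{7}$$
We use the same index for complex conjugate embeddings. Note that $\binom j{\mathbf m}^q\le\binom{qj}{q\mathbf m}$. For $\mathbf m=\mathbf m({\rm id})$, the choices $\omega=t^{q\mathbf m}$ and $r=\lfloor\binom j{\mathbf m}^{q/2}\rfloor$ therefore give the claims about $g$.

By Minkowski's theorem, there is a nonzero $z\in\mathfrak a_q^j$ with $|\sigma z|\le w_\sigma^j$ for $\sigma\ne{\rm id}$ and $|z|=O(w_{\rm id}^je^{-qj\Delta_q})$. Since $\prod_\sigma|\sigma z|\ge\mathrm N\mathfrak a_q^j$, we also have $|z|\ge w_{\rm id}^je^{-qj\Delta_q}$.

It remains to solve $z=\sum_{|\mathbf m|=j}c_{\mathbf m}y^{\mathbf m}$ with small integral coefficients. Over $E_q\otimes\mathbb R$, place the whole $\sigma$-component of $z$ on the index $\mathbf m(\sigma)$. By (7), every component of $c_{\mathbf m}$ is then $O\big(j^K\binom j{\mathbf m}^{q/2}\big)$. There is also a solution over $\mathcal O_q$, because $z\in\mathfrak a_q^j$.

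The difference of these two solutions solves the homogeneous equation. The homogeneous solutions are generated over $E_q\otimes\mathbb R$ by the two-term relations which say that one monomial is $y_i$ times another. Hence they form the real span of $O(j^K)$ vectors with bounded entries in $\mathcal O_q$. Rounding the coefficients of the difference in this spanning set gives a solution over $\mathcal O_q$ within $O(j^K)$ of the first solution.

Finally, fix a positive integer $D$ with $D\mathcal O_q\subset\sum_i\mathbb Z\omega_i$. Then
$$Dz=\sum_{i,\mathbf m}r_{i,\mathbf m}\,\omega_i\,y^{\mathbf m}$$
with integers $r_{i,\mathbf m}=O\big(j^K\binom j{\mathbf m}^{q/2}\big)$. This expression defines $f$, and (6) bounds its norm. ∎

For a nonzero $p\in\mathbb Z[t]$, let $s(p)$ be its degree plus the logarithm of its Mahler measure $\mathsf M(p)$. Then $s$ is additive under products, and the absolute values of the coefficients sum to at most $e^{s(p)}$.

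We call $\xi\in\mathbb R$ *typical* if there is $A\ge1$ with $|p(\xi)|\ge e^{-As(p)^2}$ for all nonzero $p\in\mathbb Z[t]$. Typical numbers are transcendental. In the next lemma, (a) and (b) are classical (see [19] for (b)), and (c) adapts Pisot's recurrence argument.

**Lemma 2.**

*(a) For real $\xi$ and large $m$, some nonzero $p$ has $s(p)\le m$ and $|p(\xi)|\le e^{-m^2/10}$.*

*(b) Almost every real number is typical.*

*(c) If $\xi$ is typical, there is $c>0$ such that, for large $k$ and all real $y$ with $1\le|y|\le e^{ck^2}$,*
$$\max_{0\le j\le k}\operatorname{dist}(y\xi^j,\mathbb Z)>e^{-k}.$$

*Proof.* (a) Consider the polynomials of degree at most $m/3$ with integer coefficients in $[0,e^{m/3}]$. There are at least $e^{m^2/9}$ of them, and their values at $\xi$ lie in an interval of length $e^{O(m)}$. Take the difference of the two whose values are closest.

(b) By additivity, it suffices to treat irreducible $p$ of degree $d\ge1$. Let $s(p)\le m$, and let $z$ be the root nearest to $\xi$. The resultant of $p$ and its derivative is a nonzero integer, so
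$$|p'(z)|\ge\big(de^m\mathsf M(p)\big)^{1-d}\ge e^{-3m^2}.$$
Thus $|p(\xi)|\ge2^{1-d}|p'(z)||\xi-z|\ge e^{-4m^2}|\xi-z|$. These polynomials have $e^{O(m^2)}$ roots in total, and the Borel–Cantelli lemma finishes the proof.

(c) By (a) and additivity, some irreducible $p_m$ has $s(p_m)\le m$ and $|p_m(\xi)|\le e^{-m\,s(p_m)/10}$. Typicality forces $s(p_m)\ge m/(10A)$.

Take $m=\lfloor k/2\rfloor$ and $m=\lfloor k/(40A)\rfloor$. The two resulting polynomials have different values of $s$, so they are coprime. Each has degree at most $k/2$ and coefficient sum at most $e^{k/2}$. For a suitable $c>0$, each is at most $e^{-2ck^2}$ in absolute value at $\xi$.

Suppose that there are integers $n_j$ with $|y\xi^j-n_j|\le e^{-k}$ for $0\le j\le k$. Define a linear functional by $L(t^j)=n_j$. If $p$ is either polynomial and $\deg(t^ip)\le k$, then
$$|L(t^ip)|\le|y\xi^ip(\xi)|+e^{-k/2}<1.$$
As $L(t^ip)$ is an integer, it is zero. By coprimality, these multiples span all polynomials of degree at most $k$. Hence $n_0=0$, which contradicts $|y|\ge1$. ∎

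## III. Our Proposed Scheme

We combine an inner constellation with an outer nested linear code in the style of [20]. Because the users share one codebook, the error analysis needs an extra step, and we give it in full.

Let $X$ be a non-constant real random variable with finitely many values and law $p$. Let $T=\sum_ih_iX_i$ for independent copies $X_i$. With Section V in mind, we let user $i$ send a symbol $x$ as a vector $\chi_i(x)\in\mathbb R^\nu$, where $\mathbb E\|\chi_i(X)\|^2<\nu P$. We assume that the receiver then sees $Y=\psi(T)+Z$ with $\psi$ injective. For a shared encoder, $\nu=1$ and all these maps are the identity.

Take the ring generated by the gains and the values of $X$. Adjoin the inverses of the gains and of all nonzero differences between values of $X$ or between values of $T$. The quotient of this finitely generated ring by a maximal ideal is a finite field $\mathbb F$. The quotient map $x\mapsto\bar x$ is injective on the values of $X$ and on those of $T$, and $\bar h_i\ne0$.

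*Encoding.* Fix a small $\epsilon>0$. Draw independent uniform affine maps $A:\mathbb F^n\to\mathbb F^m$ and $B:\mathbb F^n\to\mathbb F^{m'}$, where
$$m'\log|\mathbb F|=n\big(H(T|Y)+2\epsilon\big)+O(1),\qquad(m+m')\log|\mathbb F|=n\big(H(X)-2\epsilon\big)+O(1).$$
Let $\mathcal T$ be the set of sequences $\mathbf x$ that meet the power constraints and have $p(\mathbf x)\le e^{-n(H(X)-\epsilon)}$. Then $p(\mathcal T)\to1$.

The bin of a message $w\in\mathbb F^m$ is $\{\mathbf x\in\mathcal T:A\bar{\mathbf x}=w,\ B\bar{\mathbf x}=0\}$. Independently for each $w$, draw its codeword from $p$ conditioned on its bin. If the bin is empty, use any element of $\mathcal T$.

*Decoding.* Let $\mathbf t=\sum_ih_i\mathbf x_i$. Since $B$ is affine and vanishes at every $\bar{\mathbf x}_i$, the receiver knows $B\bar{\mathbf t}$. It lists the sequences $\mathbf t'$ with
$$p(\mathbf t'|\mathbf y)\ge e^{-n(H(T|Y)+\epsilon)},\qquad\|\mathbf y-\psi(\mathbf t')\|^2\le n(\nu+\epsilon),$$
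and looks for a unique one with the correct value of $B$. From $A\bar{\mathbf t}$ it then obtains $\sum_i\bar h_iM_i$.

Put $Q=|\mathbb F|^{m+m'}$. By pairwise independence, the mass of a bin has mean $p(\mathcal T)/Q$ and variance $o(Q^{-2})$. So, with probability tending to one, the $K$ messages are affinely independent and their bins have mass at least $1/(2Q)$.

On this event the $\bar{\mathbf x}_i$ are affinely independent. Given $A$ and $B$, the probability of this event together with a given tuple of codewords is at most
$$2^K|\mathbb F|^{m'K}\prod_ip(\mathbf x_i)\,\mathbf 1\{B\bar{\mathbf x}_i=0\}.$$
At the cost of a factor $2^K$, we may therefore take the $\mathbf x_i$ to be i.i.d. and condition $B$ to vanish at each $\bar{\mathbf x}_i$. The true $\mathbf t$ is then on the list with high probability. There are two kinds of false candidate.

- If $\bar{\mathbf t}'-\bar{\mathbf t}$ is outside the span of the vectors $\bar{\mathbf x}_i-\bar{\mathbf x}_1$, then $\mathbf t'$ has the correct value of $B$ with probability $|\mathbb F|^{-m'}$. The list has at most $e^{n(H(T|Y)+\epsilon)}$ members, so a union bound applies.
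- There are at most $|\mathbb F|^{K-1}$ other candidates, and they do not depend on the noise. By the law of large numbers, each differs from $\mathbf t$ in a fixed positive fraction of positions. For small $\epsilon$, each fails the distance test with high probability.

Hence we can achieve the rate
$$\frac1\nu\big[H(X)-H(T|Y)\big]=\frac1\nu\Big[I(T;Y)-\big(H(T)-H(X)\big)\Big].\tag{8}$$
With several receivers, one field and one codebook serve all of them at the least of their rates. We now choose $X$.

*Algebraic gains.* Let $h_1=1$. Let $G$ be a centered Gaussian vector in $E_1\otimes\mathbb R$ with independent coordinates of variance $P'<P$, circularly symmetric at the complex places. Condition $G$ on $\|G\|\le u$, and round it to the lattice $u^{-1}\mathcal O_1$ using a fundamental cell. This gives $X\in E_1\subset\mathbb R$, and $T\in u^{-1}\mathfrak a_1$. As the integer $u$ grows,
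$$H(X)\ge H(G)-\log\operatorname{covol}(u^{-1}\mathcal O_1)-o(1),$$
$$H(T)\le H\Big(\sum_ih_iG_i\Big)-\log\operatorname{covol}(u^{-1}\mathfrak a_1)+o(1).$$
The first bound holds because the uniform law maximizes entropy on a cell. For the second, add to $T$ a dither that is uniform on a cell, and use the Gaussian entropy bound.

Since $H(\sum_i h_iG_i)-H(G)=\sum_\sigma\log\|\sigma\mathbf h\|$, we get $H(T)-H(X)\le\Delta(\mathbf h)+o(1)$. By lower semicontinuity of mutual information, $\liminf I(T;Y)\ge\frac12\log(1+P'\|\mathbf h\|^2)$. Now let $P'\to P$.

*Typical gains.* Let $\mathbf h=(1,\alpha)$ with $\alpha$ typical. We use a polynomial constellation, as in [6], [12]. Take $c$ from Lemma 2(c), and put $k=\lceil\sqrt{(\log P)/c}\,\rceil$ and $L=2\lceil e^{3k}\rceil$. Let
$$\Sigma=\sum_{j=0}^kc_j\alpha^j,$$
where the $c_j$ are independent centered $\mathrm{Binomial}(L,\frac12)$ variables. Let $X=u\Sigma$, with $u=\sqrt P\,e^{-O(k)}\le\sqrt P$ chosen so that $\mathbb EX^2<P$.

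Every atom of $c_j$ has mass at most $L^{-1/2}$, so $H(X)\ge\frac{k+1}2\log L$. The sum $T$ is determined by $k+2$ integers, each of variance at most $L/2$. So $H(T)\le(k+2)(\frac12\log L+2)$, and $H(T)-H(X)=O(k)$.

By Lemma 2(c), for $1\le|y|\le P$,
$$\big|\mathbb Ee^{2\pi iy\Sigma}\big|=\prod_j|\cos\pi y\alpha^j|^L\le\exp(-e^k).$$
By Fourier inversion, the density of $\Sigma+Z/u$ is at most
$$2+u\exp(-e^k)+\int_{|y|>P}e^{-2\pi^2y^2/u^2}\,dy,$$
which is at most 3 for large $P$. Hence $I(T;Y)\ge H(X+Z)-H(Z)\ge\log u-O(1)=\frac12\log P-O(k)$.

Substituting these two choices in (8) proves the following.

**Theorem 1.** *If all ratios $h_i/h_1$ are algebraic, then $C(\mathbf h,P)\ge C_{\rm sum}-\Delta(\mathbf h)$ for every $P$. If $\mathbf h=(1,\alpha)$ with $\alpha$ typical, then $C(\mathbf h,P)\ge C_{\rm sum}-O(\sqrt{\log P})$ as $P\to\infty$. In both cases, the receiver recovers the real combination $\sum_ih_i\mathbf x_i$ of the codewords, as well as an equation of the messages over a finite field.*

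## IV. The Outer Bound

### A. From a code to an entropy inequality

After reordering the users and rescaling the power, we may assume that $h_1=1$ and $|h_i|\ge1$. We may also assume that $b_1=1$. Take a sequence of codes of length $N$, with vanishing error probability and rate tending to $R$. Put
$$\varphi=C_{\rm sum}-R+\log\|\mathbf h\|,\qquad\rho=\tfrac12\log(2P+2).$$

We work in the group $\Gamma=V\times\mathbb R^N$. A *scalar map* $(b,\lambda)$, with $b\in\mathbb F$ and $\lambda\in\mathbb R$, sends $(m,s)$ to $(bm,\lambda s)$. Let $\tau_i=(b_i,h_i)$, and define
$$X=(M,S),\qquad S=x(M)+Z_0/\|\mathbf h\|,$$
where $M$ is a message and $Z_0$ is an independent standard Gaussian vector.

For independent copies $X_i$, the sum $\sum_i\tau_iX_i$ has exactly the joint law of the desired equation and the channel output. Also $H(X)=H(M)+\frac N2\log(2\pi e/\|\mathbf h\|^2)$. Fano's inequality and the Gaussian entropy bound give
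$$F_0:=H\Big(\sum_i\tau_iX_i\Big)-H(X)\le N\varphi+o(N).\tag{9}$$
A receiver that sees $x(M)+Z$ can simulate the other users and solve the equation for $M$. So
$$H\big(M\mid x(M)+Z\big)=o(N).\tag{10}$$

The next lemma uses only the following properties of the $\tau_i$. They are commuting automorphisms that act linearly on each factor, $\tau_1$ is the identity, and none of them decreases Lebesgue measure.

### B. Slow growth after conditioning

A *pair* $\mathbf A=(A,U_A)$ is a $\Gamma$-valued variable with side information, and $H(\mathbf A)=H(A|U_A)$. In a sum of pairs, the summands are independent and their side information is pooled. A repeated letter denotes independent copies. We write $c\mathbf A=(cA,U_A)$, and $j*\mathbf A$ for the sum of $j$ copies. Put
$$\mathsf T\mathbf A=\sum_i\tau_i\mathbf A,\qquad F(\mathbf A)=H(\mathsf T\mathbf A)-H(\mathbf A)\ge0.$$

All side information below has finite mutual information with $X$. Every sum below contains an automorphic image of $X$, takes finitely many values in $V$, and has finite variance. So all the entropies are finite.

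**Lemma 3.** *Let $\mu>0$, and let $k,\ell$ be positive integers. Let $f,g$ be integer polynomials of degree at most $k$, with $g(\tau)$ invertible and*
$$\theta:=2^{-\ell}\big(\|f\|_k^2+\|g\|_k^2\big)\le\tfrac14.$$
*Then there is a pair $\mathbf X=(X,U)$ with $I(X;U)\le F_0/\mu+1$ and*
$$H\big(g(\tau)\mathbf X+f(\tau)\mathbf X\big)-H(\mathbf X)\le(1+2\theta)\frac{F_0}\mu\big(e^{\mu(k+2\ell+2)}-1\big)+1.$$

*Proof. Step 1: the choice of $U$.* Choose $U$ to minimize the nonnegative quantity $F(\mathbf X)+\mu I(X;U)$ to within $\eta>0$. Comparison with a constant $U$ gives $F(\mathbf X)+\mu I(X;U)\le F_0+\eta$.

For an independent pair $\mathbf A$, let $\mathbf X^*$ be $X$ with side information $(U,U_A,A+X)$. By the chain rule,
$$H(\mathbf A)+H(\mathbf X)=H(\mathbf A+\mathbf X)+H(\mathbf X^*),$$
$$H(\mathsf T\mathbf A)+H(\mathsf T\mathbf X)\ge H\big(\mathsf T(\mathbf A+\mathbf X)\big)+H(\mathsf T\mathbf X^*).$$
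The second line is an inequality because its last term is conditioned on every $A_i+X_i$, rather than only on $\sum_i\tau_i(A_i+X_i)$.

Subtracting gives $F(\mathbf A+\mathbf X)-F(\mathbf A)\le F(\mathbf X)-F(\mathbf X^*)$. By the choice of $U$, the right side is at most $\mu[H(\mathbf X)-H(\mathbf X^*)]+\eta$. Therefore
$$F(\mathbf A+c\mathbf X)-F(\mathbf A)\le\mu\big[H(\mathbf A+c\mathbf X)-H(\mathbf A)\big]+\eta\tag{11}$$
for $c=1$. Applying this to $c^{-1}\mathbf A$ proves (11) for every $c=\pm\tau^{\mathbf m}$. Indeed, such a $c$ commutes with the $\tau_i$ and shifts every entropy by the same constant.

*Step 2: iteration.* Starting from $\mathbf X$, apply $\mathsf T$ a total of $k$ times. Then apply $\mathbf A\mapsto\mathbf A-\mathbf A$ a total of $\ell+1$ times. Call the result $\mathbf B$. For each $|\mathbf m|=k$ and each sign, it contains $2^\ell\binom k{\mathbf m}$ copies of $\pm\tau^{\mathbf m}\mathbf X$.

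Write $\delta(\mathbf A)=H(\mathbf A)-H(\mathbf X)$ and $F_1=F_0+K^k2^{\ell+1}\eta$. Every intermediate pair $\mathbf A$ is $\mathbf X$ plus terms $\pm\tau^{\mathbf m}\mathbf X$. Summing (11) over these terms gives
$$F(\mathbf A)\le F_1+\mu\delta(\mathbf A).$$

By definition, applying $\mathsf T$ raises $\delta$ by $F(\mathbf A)$. Taking a difference raises it by at most $2F(\mathbf A)$, because
$$H(\mathbf A-\mathbf A)\le2H(\mathbf A+\tau_2\mathbf A)-H(\tau_2\mathbf A)\le2H(\mathsf T\mathbf A)-H(\mathbf A).$$
The first step is Ruzsa's triangle inequality [13], [21]. It follows from
$$I(A;A-A')\le I(A;\,A+\tau_2A'',\,A'+\tau_2A'')$$
and subadditivity of entropy, all conditioned on the side information.

So the two operations multiply $F_1+\mu\delta$ by at most $1+\mu$ and $1+2\mu$, respectively. This gives
$$\delta(\mathbf B)\le\frac{F_1}\mu\big(e^{\mu(k+2\ell+2)}-1\big).\tag{12}$$

*Step 3: $\mathbf B$ absorbs small polynomials.* For an integer polynomial $c$ in $\tau$, put
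$$J(c|\mathbf A)=H(\mathbf A+c\mathbf X)-H(\mathbf A)=I(X;\,cX+A\mid U,U_A).$$
Adding a summand to $\mathbf A$ cannot increase $J$. The observations $cX+A$ and $c'X+A'$ are conditionally independent given $X$ and the side information, and they determine their sum. Hence
$$J(c+c'|\mathbf A+\mathbf A')\le J(c|\mathbf A)+J(c'|\mathbf A').\tag{13}$$

Consider a term of $f$ with $r=|f_{\mathbf m}|\ge1$, and put $n_{\mathbf m}=2^\ell\binom k{\mathbf m}$. Since $\theta\le\frac14$, we have $n_{\mathbf m}\ge4r^2$. From the copies of $\pm\tau^{\mathbf m}\mathbf X$ in $\mathbf B$ that carry the sign of $f_{\mathbf m}$, form $r$ disjoint groups of size $j=\lfloor n_{\mathbf m}/r\rfloor$. Then $j-1\ge n_{\mathbf m}/(2r)$.

The increments $J(1|i*\mathbf X)$ are nonincreasing in $i$, so
$$(j-1)\,J(1|j*\mathbf X)\le\delta(j*\mathbf X)\le\delta(\mathbf B).$$
The last step holds because $\tau^{\mathbf m}(j*\mathbf X)$ is a summand of $\mathbf B$, and $\tau^{\mathbf m}$ does not decrease entropy. Now apply (13) over all groups and all terms:
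$$J\big(f(\tau)\,|\,\mathbf B\big)\le\sum_{\mathbf m}\frac{2f_{\mathbf m}^2}{n_{\mathbf m}}\,\delta(\mathbf B)=2^{1-\ell}\|f\|_k^2\,\delta(\mathbf B).$$
The same bound holds for $g$. Consequently,
$$H\big(g(\tau)\mathbf X+f(\tau)\mathbf X\big)\le H\big(\mathbf B+g(\tau)\mathbf X+f(\tau)\mathbf X\big)\le H(\mathbf B)+2\theta\,\delta(\mathbf B).$$
Combine this with (12), and take $\eta$ small. ∎

### C. Two copies at different scales

The next lemma bounds the same entropy from below. Here we use the power constraint again, together with the decodability of a single message.

**Lemma 4.** *Let $\mathbf X=(X,U)$. Let $\gamma=(b,\lambda)$ and $\beta=(b',\lambda')$ be scalar maps with $b\ne0$ and $0<|\lambda'|<|\lambda|$. Put*
$$\Lambda=\log|\lambda/\lambda'|,\qquad D=H(M|U)-H\big(M\mid x(M)+Z\big)-N/2.$$
*Then*
$$H(\gamma\mathbf X+\beta\mathbf X)-H(\mathbf X)\ge N\log|\lambda|+\min\Big\{\frac{\Lambda D}{\rho+\Lambda},\ D-N\Lambda\Big\}.$$

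*Proof.* Applying $\gamma^{-1}$ accounts for the term $N\log|\lambda|$, so let $\gamma$ be the identity. We may assume $D\ge0$, since the left side is now nonnegative. Write $(W,T)=X+\beta X'$, where $X'=(M',S')$. The entropies and informations displayed in the two cases are conditioned on $U,U'$.

*Case $b'=0$.* Here $W=M$, and
$$H(W,T)\ge H(M)+H(\lambda'S')=H(M)+H(X)-H(M|S)-N\Lambda.$$
The noise in $S$ has variance at most $\frac12$, so this is at least $H(\mathbf X)+D-N\Lambda$.

*Case $b'\ne0$.* Let $Z_v$ be independent white Gaussian noise of variance $e^{2v}$, and put $\mathcal E(v)=H(M|S+Z_v,U)$. We have the identity
$$H(W,T)=H(T+Z_v)+H(W|T+Z_v)-I(Z_v;W,T+Z_v),$$
and the same identity holds for $(M,S)$. Compare the two term by term:
$$H(T+Z_v)\ge H(S+Z_v),$$
$$H(W|T+Z_v)\ge H(W|T+Z_v,X)=\mathcal E(v+\Lambda),$$
$$I(Z_v;W,T+Z_v)\le I(Z_v;M,S+Z_v).$$
So the left side of the lemma is at least $\mathcal E(v+\Lambda)-\mathcal E(v)$, for every $v$.

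At $v_0=-\frac12\log2$, the total noise variance is at most one, so $\mathcal E(v_0)\le H(M|x(M)+Z)$. For $v\ge v_0+\rho$, we have $e^{2v}\ge P+1$. Then $I(S;S+Z_v)\le N/2$, so $\mathcal E(v)\ge H(M|U)-N/2$. Thus $\mathcal E$ rises by at least $D$ over $\lceil\rho/\Lambda\rceil$ steps of length $\Lambda$. One of these steps contributes at least $\Lambda D/(\rho+\Lambda)$. ∎

### D. The capacity

Take $f,g$ as in Lemma 3, such that $f(\tau)$ and $g(\tau)$ are scalar maps and $\Lambda=\log|g(\mathbf h)/f(\mathbf h)|\in(0,\infty)$. Combine Lemmas 3 and 4 with (9) and (10), divide by $N$, and let $N\to\infty$. With $R'=R-\varphi/\mu-\frac12$, we obtain
$$\log|g(\mathbf h)|+\min\Big\{\frac{\Lambda R'}{\rho+\Lambda},\ R'-\Lambda\Big\}\le(1+2\theta)\frac\varphi\mu\big(e^{\mu(k+2\ell+2)}-1\big).\tag{14}$$
We apply this with $R$ equal to the capacity. Note that $R=\rho-\varphi+O(1)$.

*Algebraic gains.* By Theorem 1, $\varphi=O(1)$. Take $k=\lceil\rho^{1/3}\rceil$ and $\mu=k^{-2}$, and take $f,g$ from Lemma 1 with $q=1$. In every field, one of $r$ and $r+1$ is nonzero. So, along a subsequence of the codes, one fixed choice of $g$ makes $g(\tau)$ invertible.

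Choose $\ell=O(\log k)$ so that $\theta\le1/k$. We have $\Lambda=k\Delta_q+O(\log k)$ and $R'=\rho(1-O(1/k))$. Then (14) reads
$$k\big(\log\|\mathbf h\|+\Delta_q\big)\le k\varphi+O(\log k).$$
Equivalently,
$$R\le C_{\rm sum}-\Delta_q+O\Big(\frac{\log\log P}{(\log P)^{1/3}}\Big).\tag{15}$$

*A transcendental gain $h_i$.* Take $p$ from Lemma 2(a) with $\xi=h_i^2$, and set
$$f=p(t_i^2),\quad g=1,\quad k=2m,\quad\ell=3m+3,\quad\mu=\frac1{8m+8}.$$
Then $\theta\le\frac14$ and $m^2/10\le\Lambda<\infty$. Inequality (14) gives
$$\min\Big\{\frac{\Lambda R'}{\rho+\Lambda},\ R'-\Lambda\Big\}\le24(m+1)\varphi,\qquad R'=\rho-(8m+9)\varphi+O(1).\tag{16}$$

Suppose that $\varphi\le\varphi_0$ along a sequence $P\to\infty$. For fixed $m$, (16) yields $m^2/10\le24(m+1)\varphi_0$. This is false for large $m$, so $\varphi\to\infty$.

Now let $h_i^2$ be typical, with constant $A$. Choose $m=\lfloor\sqrt{\rho/(4A)}\rfloor$, so that $\Lambda\le\rho/4$. If $R'<\rho/2$, the formula for $R'$ gives $\varphi=\Omega(\sqrt\rho)$. Otherwise, the minimum in (16) is at least $2\Lambda/5\ge m^2/25$, and again $\varphi=\Omega(\sqrt\rho)$.

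Together with Theorem 1 and Lemma 2(b), this establishes our main result.

**Theorem 2.** *For the channel (1) with a shared encoder, the following hold as $P\to\infty$.*

*(a) If all ratios $h_i/h_1$ are algebraic, then*
$$C(\mathbf h,P)=\tfrac12\log\big(1+P\|\mathbf h\|^2\big)-\Delta(\mathbf h)+O\Big(\frac{\log\log P}{(\log P)^{1/3}}\Big).$$

*(b) If some ratio is transcendental, then $\frac12\log P-C(\mathbf h,P)\to\infty$.*

*(c) For $\mathbf h=(1,\alpha)$ and almost every $\alpha$, we have $\frac12\log P-C(\mathbf h,P)=\Theta(\sqrt{\log P})$.*

*Remark 1.* Normalize the weakest gain to one. In case (a), the gap to the cut-set bound tends to
$$\sum_{\sigma\ne{\rm id}}\log\|\sigma\mathbf h\|-\log\mathrm N\mathfrak a_1.$$
The loss therefore comes from the denominators of the gains and from their other conjugates. Together with (b), this shows that the cut-set bound is asymptotically tight exactly when all the normalized gains are integers.

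*Remark 2.* The converse does not assume that the decoded coefficients match the gains. Case $b'=0$ of Lemma 4 is what handles an equation whose coefficients happen to be a zero of $f$.

## V. The Gaussian Two-Relay Channel

We now let two users have separate encoders and separate message sets $\mathcal M_1,\mathcal M_2\subset V$. In particular, the rescaling of [4], [5] is allowed. Relay $j\in\{1,2\}$ sees
$$Y_j=g_{j1}X_1+g_{j2}X_2+Z_j$$
and decodes $b_{j1}M_1+b_{j2}M_2$. All the gains $g_{ji}$ and all the coefficients $b_{ji}\in\mathbb F$ are nonzero. Let $C_2(\mathbf G,P)$ be the supremum of the achievable values of $(R_1+R_2)/2$. For $\alpha\ne0$, write
$$\mathbf G_\alpha^\pm=\begin{pmatrix}1&\alpha\\\pm\alpha&1\end{pmatrix}.$$

**Theorem 3.** *The following hold as $P\to\infty$.*

*(a) Let $\alpha\ne0$ be real and algebraic, and let $a\prod_j(t-\lambda_j)$ be the minimal polynomial of $\alpha^2$ over $\mathbb Z$. Then*
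$$C_2(\mathbf G_\alpha^\pm,P)=\frac12\log\frac{1+(1+\alpha^2)P}{|a|\prod_j(1+|\lambda_j|)}+O\Big(\frac{\log\log P}{(\log P)^{1/3}}\Big).$$

*(b) The gap $\frac12\log P-C_2(\mathbf G,P)$ is bounded if the cross ratio $g_{12}g_{21}/(g_{11}g_{22})$ is algebraic. Otherwise it tends to infinity.*

*(c) For almost every $\mathbf G$, this gap is $\Theta(\sqrt{\log P})$.*

*Proof.* Scaling the rows and columns turns $\mathbf G$ into $\mathbf G_\alpha^\pm$, where $\pm\alpha^2$ is the cross ratio. A code for either channel works on the other with a constant factor more power, since the relays can add noise. So it suffices to treat $\mathbf G_\alpha^\pm$.

Exchanging the relays and rescaling replaces $\alpha$ by $\pm1/\alpha$ and $P$ by $\alpha^2P$. This leaves the claims unchanged, so we may assume $|\alpha|\ge1$. Put $\mathbf h=(1,\alpha)$. By (5), the main term in (a) is $C_{\rm sum}-\Delta_2$.

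*Achievability.* The estimates of Section III apply equally to the gain vectors $(1,\alpha)$ and $(\pm\alpha,1)$. This settles typical $\alpha$. It also settles algebraic $\alpha$ with $E_1=E_2$, where $\Delta_2=\Delta$.

For the remaining algebraic $\alpha$, the field $E_1$ has an automorphism $\sigma$ with $\sigma\alpha=-\alpha$. It is a second real embedding of $E_1$. Use $\nu=2$, with
$$\chi_1(x)=(x,\sigma x),\qquad\chi_2(x)=(x,-\sigma x).$$
Let $T_1=X_1+\alpha X_2$ and $T_2=\pm\alpha X_1+X_2$. The relays receive noisy versions of $(T_1,\sigma T_1)$ and $(T_2,-\sigma T_2)$. The two corresponding coordinates of the Gaussian vector in Section III are independent. So, in the limit, $I(T_j;Y_j)$ is at least $2C_{\rm sum}$, and (8) gives the rate $C_{\rm sum}-\Delta/2=C_{\rm sum}-\Delta_2$.

*Converse.* Normalize the equations so that $b_{11}=b_{22}=1$. For a code of length $n$, put $N=2n$, $M=(M_1,M_2)$ and $x(M)=(x_1(M_1),x_2(M_2))$. Define $X\in V^2\times\mathbb R^N$ as in Section IV-A. Let $\tau_1$ be the identity, and let
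$$\tau_2\big((m_1,m_2),(s_1,s_2)\big)=\big((b_{12}m_2,\,b_{21}m_1),(\alpha s_2,\,\pm\alpha s_1)\big).$$

Then $X+\tau_2X'$ splits into two independent parts, and part $j$ has the joint law of the equation and the output of relay $j$. Hence (9) holds with $R=(R_1+R_2)/2$. Relay $j$ hears user $j$ with unit gain, so (10) holds too.

The map $\tau_2$ has the properties required in Lemma 3, and its square is the scalar map $(b_{12}b_{21},\pm\alpha^2)$. Lemma 4 therefore applies to polynomials in $\tau_2^2$. The sign $\pm$ can be absorbed into the coefficients of such a polynomial without changing its norm. Thus (14) holds whenever $f$ and $g$ are even.

For algebraic $\alpha$, achievability gives $\varphi=O(1)$, and Lemma 1 with $q=2$ yields (15) with $\Delta_2$. For transcendental $\alpha$, the polynomials used in (16) are already even, so that argument applies unchanged. ∎

If $\mathbf G$ is nonsingular, we can also invert $\det\mathbf G_\alpha^\pm$ when constructing $\mathbb F$. The two decoded equations then determine both messages. So, for two relays, the achievability in (c) improves the exponent $4/5$ of [6] to $1/2$. The denominator in (a) is the constant of [9], [10] for the dilation $\alpha^2$.

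As a numerical example, the table gives the limiting gap to the cut-set bound, in bits per user.

| $\alpha$ | Shared encoder | Two relays, $\mathbf G_\alpha^\pm$ |
|---|---|---|
| $2$ | $0$ | $0$ |
| $3/2$ | $1$ | $1$ |
| $\sqrt2$ | $0.79$ | $0$ |
| $(1+\sqrt5)/2$ | $0.23$ | $0.23$ |
| $2^{1/3}$ | $1.37$ | $1.37$ |
| $\pi$ | $\infty$ | $\infty$ |

## VI. Conclusion

We have shown that, when the codebooks cannot be rescaled to fit the gains, the non-integer penalty applies to every code that decodes a linear equation with nonzero coefficients in a field. For algebraic gains, it converges at high SNR to an explicit height, both for a shared encoder and for the symmetric two-relay channel. For two users and almost all gains, it grows like $\sqrt{\log P}$. We have not determined the constant in front of $\sqrt{\log P}$, the order for three or more users with generic gains, or the constant term for general channel matrices.
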